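# Nonparametric Likelihood Ratio Intervals at Extreme Confidence Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Owen (1985) proved that, at a fixed confidence level, the nonparametric likelihood ratio (empirical likelihood) interval for the mean of a bounded distribution has its nominal coverage in the limit. This article finds the probability that a confidence limit fails when its nominal error $1-\Phi(x)$ tends to zero, including the range where the chisquare calibration is wrong. A finite sample inequality, valid whenever a Lyapunov-type ratio is small, brackets the ratio of true to nominal error. For finite variance and a suitably smooth tail, an asymptotically exact formula is proved for all $x\to\infty$ with $x=o(\sqrt n)$. For $x^2=2nb$ and a smooth density, such a formula is proved whenever the true exponent $I(b)$ is less than $b$. For normal data, and for every density $e^{-V}$ with $0<V''\le C$, the error at each $b>0$ is asymptotic to a constant times $n^{-\theta/(1+\theta)}e^{-nI(b)}$, where $0<\theta<1$. This power of $n$ comes from a stable law of index $1+\theta$.

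## 1. Introduction

Let $X_1,\dots,X_n$ be independent draws from a distribution $F_0$ with mean $\mu$. A probability vector $(w_i)$ on the observations has likelihood ratio $R=\prod nw_i$. For $x>0$, let $X_L$ and $X_U$ be the least and greatest values of $\sum w_iX_i$ subject to $R\ge e^{-x^2/2}$. These are the endpoints of the nonparametric likelihood ratio (n.l.r.) interval.

Owen (1985) showed that for bounded nondegenerate $F_0$ and fixed $x$, the interval misses $\mu$ with probability tending to $2\bar\Phi(x)$, where $\bar\Phi=1-\Phi$. This is the analog of the theorem of Wilks (1938). He also asked how extreme a confidence limit can be and still be trusted. We study
$$p_n(x)=P(X_L>\mu),$$
with $x$ allowed to grow with $n$. The error of $X_U$ is the same quantity for $-X_i$, and the error of the interval is the sum of the two.

Section 2 expresses $p_n(x)$ as a level crossing probability. Theorem 1, in section 3, bounds $p_n(x)/\bar\Phi(x)$ on both sides in finite samples. It contains Owen's theorem and shows where the chisquare calibration breaks down. The main results, in section 4, give $p_n(x)$ up to a factor $1+o(1)$ after the breakdown. Theorem 2 treats $x=o(\sqrt n)$ under finite variance and a smoothness condition on the left tail. Theorem 3 treats $x^2=2nb$ for smooth densities, when the true exponent is below $b$. Section 5 covers M-estimates, and section 6 discusses the cause of the breakdown.

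At fixed levels, Owen (1988, 1990) weakened boundedness to finite variance. DiCiccio, Hall and Romano (1991) obtained higher order expansions under moment and Cramér conditions. For growing dimension see Shen and Xu (2026). At small levels, Kitamura (2001) and Kitamura, Santos and Shaikh (2012) studied error exponents, and Tsao (2004) bounded the coverage through the convex hull of the data. Camponovo and Otsu (2018) considered relative error for a different statistic. Ming et al. (2026) proved the finite sample bound $e^{-x^2/2}$ for a version that uses a known bound on the data. We know of no earlier result that gives the error of the n.l.r. interval to a factor $1+o(1)$ outside the chisquare range.

Several ideas are borrowed. The dual form of $R$ is Owen's, and Mykland (1995) treated it as a likelihood. The tilting follows Bahadur and Ranga Rao (1960), and the counting of upcrossings follows Rice (1945). The minimax form of the exponent and the truncated moments in Theorem 1 are modeled on the work of Shao (1997) and Jing, Shao and Wang (2003) on self-normalized sums.

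## 2. N.l.r. limits for the mean

Take $\mu=0$ and let $X$ be a generic observation. Write $y=x^2/2$ and $z_\pm=\max(\pm z,0)$, and let $\phi$ be the standard normal density. Put
$$K(t)=\sum\log(1+tX_i),\qquad \hat K=\sup_{t\ge0}K(t),$$
with $K(t)=-\infty$ if some $1+tX_i\le0$.

If $\sum w_iX_i\le0$, the arithmetic-geometric mean inequality gives $R\le e^{-\hat K}$. If $\hat K$ is finite it is attained at some $\hat t$, and the weights $w_i=1/\{n(1+\hat tX_i)\}$ give equality. Therefore $p_n(x)=P(\hat K>y)$.

The function $K$ is concave and $K(0)=0$. Where it is finite,
$$tK'(t)=K(t)-W(t),\qquad W(t)=\sum\omega(tX_i),\qquad \omega(u)=\log(1+u)-\frac u{1+u}. \tag{1}$$
Since $\omega'(u)=u/(1+u)^2$, the function $W$ is nonnegative and nondecreasing.

For an interval $J$ of length $h$, let $g=1_J/h$ and $G(k)=\int_{-\infty}^kg$. A concave function crosses each level upward at most once. So if $J\subset(0,\infty)$,
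$$G(\hat K)=\int_0^\infty g(K(t))\,K'(t)_+\,dt. \tag{2}$$
The choices $J=(y,y+h)$ and $J=(y-h,y)$ make $EG(\hat K)$ a lower and an upper bound for $p_n(x)$.

Let $m(t,\theta)=E(1+tX)_+^\theta$, with $m(t,0)=P(1+tX>0)$. Under $Q_{t,\theta}$, let the observations be i.i.d. with density $(1+tX)_+^\theta/m(t,\theta)$ relative to $F_0$. On the event $\{K(t)>-\infty\}$,
$$dP=m(t,\theta)^ne^{-\theta K(t)}\,dQ_{t,\theta}. \tag{3}$$
The corresponding exponents are
$$I(t,b)=\sup_{\theta\ge0}\{\theta b-\log m(t,\theta)\},\qquad I(b)=\inf_{t>0}I(t,b).$$

## 3. Finite sample bounds for n.l.r. limits

Let $\rho_2(u)=\min(u^2,1)$ and $\rho_3(u)=\min(|u|^3,|u|^{3/2})$. For $\lambda>0$ define
$$B(\lambda)=nE(1+\lambda X)_-,\qquad D=nE\rho_3(\lambda X)+|nE\rho_2(\lambda X)-x^2|,\qquad \Delta=\frac{D}{x^2\min(1,x)}.$$
When $X$ has variance $\sigma^2\in(0,\infty)$, the choice $\lambda=x/(\sigma\sqrt n)$ gives
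$$\Delta\le\frac{2E\{X^2\min(1,\lambda|X|)\}}{\sigma^2\min(1,x)}. \tag{4}$$

**Theorem 1**

*For each $\varepsilon\in(0,1/2]$ there is a constant $C$, depending only on $\varepsilon$, such that for all $n$, all $x,\lambda>0$ and all $F_0$ with mean zero for which $\Delta\le1/C$,*
$$\exp\{B((1-\varepsilon)\lambda)-C\Delta\}\le\frac{p_n(x)}{\bar\Phi(x)}\le\exp\{B((1+\varepsilon)\lambda)+C\Delta\}.$$

**Proof:** Rescale so that $\lambda=1$. Constants depend only on $\varepsilon$, and $\Delta$ is taken as small as needed. Put $\delta=D/x^2\le\Delta$.

Since $\rho_2^{3/2}\le\rho_3$, Jensen's inequality gives $(E\rho_2(X))^{1/2}\le2\delta$. Hence $x^2/n\le8\delta^2$, and $n\ge1/(8\Delta^2)$ is large. Also $B(t)\le CD$ for $t\le2$. Because $\bar\Phi(x)\asymp e^{-y}/(1+x)$,
$$e^{-y}\delta/x\le C\Delta\bar\Phi(x). \tag{5}$$

Let $t_0=1/4$ and $t_1=1+\varepsilon/2$. Use $Y=X$ for the lower bound. For the upper bound use $Y=\max\{X,-1/(1+\varepsilon)\}$, which can only increase $\hat K$. In this proof $K$, $W$, $m(t)$, $Q_t$ and its expectation $E_t$ are formed from the $Y_i$ with $\theta=1$.

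In the first case $m(t)=1+B(t)/n$. In the second, for $t\le t_1$, we have $1+tY\ge\varepsilon/3$ and $m(t)=1+t\gamma/n$, where
$$\gamma=nEY=B(1+\varepsilon)/(1+\varepsilon).$$

*Step 1: one tilt.* Let $t\in[t_0,t_1]$ and $\xi=\log(1+tY)$. Each of
$$(1+tY)_+\xi-tX-\tfrac12t^2\rho_2(X),\qquad (1+tY)_+\xi^2-t^2\rho_2(X),\qquad (1+tY)_+|\xi|^3$$
is $O(\rho_3(X))$. This follows from Taylor's theorem for $|X|\le1/2$, and from the rate of growth otherwise. As $EX=0$, $m(t)=1+O(D/n)$ and $x^4/n=O(D)$,
$$E_tK(t)=t^2y+O(D),\qquad \mathrm{Var}_tK(t)=t^2x^2+O(D),\qquad nE_t|\xi|^3=O(D).$$

By the Berry–Esseen theorem, $K(t)$ is normal under $Q_t$ up to a Kolmogorov distance $C\delta/x$. So is its part from either half of the sample. Each such part therefore falls in any interval of length $\delta$ with probability at most $C\delta/x$. Take $J=(y-\delta,y)$. For $\Psi\ge0$ depending on only one half of the sample,
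$$E_t\{g(K(t))\Psi\}\le(C/x)\,E_t\Psi. \tag{6}$$

By continuity there is $t_*=1+O(\delta)$ with $E_{t_*}K(t_*)=y$. Let $s=x(1+O(\delta))$ be the corresponding standard deviation, and put $r(s)=\int_0^\infty e^{-sz}\phi(z)\,dz=e^{s^2/2}\bar\Phi(s)$.

For $\beta\in\{0,\delta\}$, the function $e^{-k}1\{k>-\beta\}$ has total variation at most $2e$. Thus (3) and the normal approximation give
$$P(K(t_*)>y-\beta)=m(t_*)^ne^{-y}\{r(s)+O(\delta/x)\}.$$
Since $r(s)$ decreases and $sr(s)$ increases, $r(s)/r(x)=1+O(\delta)$. By (5),
$$P(K(t_*)>y-\beta)=m(t_*)^n\bar\Phi(x)(1+O(\Delta)). \tag{7}$$

*Step 2: the lower bound.* Take $Y=X$ and $\beta=0$ in (7). The function $B$ is convex and nondecreasing, with $B(0)=0$. Hence
$$n\log m(t_*)\ge(1-C\delta)B(t_*)\ge B((1-C\delta)t_*)\ge B(1-\varepsilon).$$

*Step 3: localization.* From now on $Y$ is the truncated variable. Suppose $\hat K>y$ but $K\le y$ on $[t_0,t_1]$. Then either $K'(t_1)>0$, or $K$ has its maximum at some $\hat t<t_0$. By (1), either $W(t_1)<y$ or $W(t_0)\ge W(\hat t)=\hat K>y$.

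Under $P$ we have $EW(t)=t^2y+O(D)$. So either $W(t_1)$ is at least $\varepsilon y/2$ below its mean, or $W(t_0)$ is at least $0.9y$ above its mean.

We use the inequality of von Bahr and Esseen (1965): for independent centered $\zeta_i$ and $1\le p\le2$, $E|\sum\zeta_i|^p\le2\sum E|\zeta_i|^p$. It gives $E|W-EW|^{3/2}\le CD$. If $x\le1$, both deviations therefore have probability at most $CD/x^3\le C\Delta\bar\Phi(x)$.

If $x>1$, let $e_2(z)=e^z-1-z$. Take $q=3/2$ at $t_0$ and $q=-3/\varepsilon$ at $t_1$. In both cases $e_2(q\omega(tY))\le C\rho_3(X)$, so that $Ee_2(q(W-EW))\le e^{CD}-1$. By Markov's inequality each deviation has probability at most
$$\frac{e^{CD}-1}{e_2(1.35y)}\le C\delta x^2e^{-1.3y}\le C\Delta\bar\Phi(x).$$

*Step 4: crossings.* Differentiating $G(K(t))$ gives
$$\max_{[t_0,t_1]}G(K(t))\le G(K(t_*))+\int_{t_0}^{t_*}g(K)K'_-\,dt+\int_{t_*}^{t_1}g(K)K'_+\,dt. \tag{8}$$
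The first term is handled by (7).

Let $L(t)=nE\{(1+tY)\log(1+tY)-tY\}$. Then $L(t)=O(x^2)$ and $L'(t)=nE\{Y\log(1+tY)\}\ge cx^2$. Moreover
$$E_tW(t)=\frac{L(t)}{m(t)}=L(t)+O(\gamma),\qquad y=\frac{L(t_*)+t_*\gamma}{m(t_*)}=L(t_*)+O(\gamma).$$

Write $W(t)-E_tW(t)=Z'+Z''$, the centered sums over the two halves, and put $z=cx^2|t-t_*|/3$. When $K(t)\in J$, (1) shows that the factor $K'_\mp$ in (8) satisfies
$$tK'_\mp\le\delta+(C\gamma-z)_++(|Z'|-z)_++(|Z''|-z)_+ .$$

For $p=3/2,2,4$ we have $nE_t\omega(tY)^p\le CD$. So the moments of $Z'$ and $Z''$ of these orders are at most $CD$, $CD$ and $C(D+D^2)$. Consequently
$$E_t(|Z'|-z)_+\le C\min\{D^{1/2},\,Dz^{-1/2},\,(D+D^2)z^{-3}\},$$
and likewise for $Z''$. The right side has integral at most $CD$ over $z>0$. To see this, split at $z=1$ if $D\le1$, and at $z=D^{1/2}$ otherwise.

By (3) and (6), the two integrals in (8) have expectation at most
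$$Ce^{t_1\gamma}\frac{e^{-y}}x\Big(\delta+\frac{\gamma^2+D}{x^2}\Big)\le Ce^{t_1\gamma}\Delta(1+\gamma)\bar\Phi(x),$$
where we used $\gamma\le CD$ and (5). Together with step 3,
$$p_n(x)/\bar\Phi(x)\le\exp\{t_1\gamma+C\Delta\gamma+C\Delta\}.$$
Once $C\Delta\le\varepsilon/2$, the first two terms add to at most $(1+\varepsilon)\gamma=B(1+\varepsilon)$. ∎

For fixed $x$ and finite variance, (4) shows that $\Delta$, $D$ and $B(2\lambda)$ all tend to zero. This recovers Owen's theorem. More generally, (4) tends to zero uniformly over $1\le x\le x_n$ when $x_n=o(\sqrt n)$. Since $\varepsilon$ is arbitrary, we obtain

**Corollary 1**

*Let $0<\sigma^2<\infty$, $x_n\to\infty$ and $x_n=o(\sqrt n)$. The following are equivalent.*

*(i) For each $q\in(0,1)$, $p_n(x)/\bar\Phi(x)\to1$ uniformly on $1\le x\le qx_n$.*

*(ii) For each $q\in(0,1)$, $B(qx_n/(\sigma\sqrt n))\to0$.*

These conditions hold for every such $x_n$ exactly when $X$ is bounded below. For standard normal data $B(\lambda)=n\exp\{-(1+o(1))/(2\lambda^2)\}$, so the calibration breaks down at $x^2\sim n/(2\log n)$.

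## 4. Asymptotics beyond the chisquare range

We now evaluate (2) rather than bound it. Fix $h\in(0,1)$ and let $J$ be $(y,y+h)$ or $(y-h,y)$. We let $n\to\infty$ first and then $h\to0$.

Put $H(t)=nI(t,y/n)$. For the values of $t$ that matter, the supremum is attained at an interior point $\theta_t\le3/2$. Write $Q_t=Q_{t,\theta_t}$, with expectation $E_t$. Then $E_tK(t)=y$, and differentiation gives $H'(t)=-\theta_tE_tK'(t)$. By (1),
$$d(t):=y-E_tW(t)=-tH'(t)/\theta_t. \tag{9}$$
Let $K_k$ and $Z_k$ be the sums of $\log(1+tX_i)$ and $\omega(tX_i)$ over $k$ observations, centered under $Q_t$.

**Lemma 1**

*Let $t$ depend on $n$, let $\tau,a\to\infty$, and let $\alpha\in(1,2]$. Suppose that under $Q_t$, whenever $k/n\to p\in(0,1)$:*

*(i) $Q_t(z<K_k<z+h)=h\{\phi(z/(\tau\sqrt p))+o(1)\}/(\tau\sqrt p)$ uniformly in $z$;*

*(ii) $Z_k/a$ is uniformly integrable, and $(K_k/\tau,Z_k/a)$ tends in law to $(\sqrt p\,N,p^{1/\alpha}S)$, where $N$ is standard normal and independent of $S$.*

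*Then, with $d=d(t)$,*
$$E\{g(K(t))K'(t)_+\}=\frac{e^{-H(t)}}{t\tau\sqrt{2\pi}}\big\{(1+O(h))E(d-aS)_++o(a+|d|)\big\}.$$

**Proof:** By (1) and (3), the left side is
$$t^{-1}e^{-H(t)}E_t\{e^{-\theta_t(K-y)}g(K)(K-W)_+\}.$$
When $K\in J$, the exponential is $1+O(h)$ and $K-W=d-Z_n+O(h)$. As (i) gives $E_tg(K)=O(1/\tau)$, it suffices to evaluate $E_t\{g(K)(d-Z_n)_+\}$.

Split the sample into a small block of size $\lfloor pn\rfloor$ and a large block of size $k$. Replacing $Z_n$ by the large block's sum $Z_k$ changes the expectation by at most $C(p^{1/\alpha}E|S|+o(1))a/\tau$. This follows by conditioning on the small block and applying (i) to the large one.

Next condition on the large block and apply (i) to the small one. This gives
$$(\tau\sqrt p)^{-1}E_t\big[(d-Z_k)_+\{\phi(K_k/(\tau\sqrt p))+o(1)\}\big].$$
We have $E\phi(N\sqrt{(1-p)/p})=\sqrt{p/(2\pi)}$. So by (ii), along any subsequence on which $d/(a+|d|)$ converges, the last display is
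$$\{E(d-(1-p)^{1/\alpha}aS)_++o(a+|d|)\}/(\tau\sqrt{2\pi}).$$
Now let $p\to0$. ∎

**Theorem 2**

*Let $EX=0$ and $0<\sigma^2<\infty$. Suppose that on some half-line $(-\infty,z_0)$, $F_0$ has a continuously differentiable density $f$, possibly zero, with*
$$|f'(z)|\le C|z|^{-4-\kappa}\quad\text{and}\quad|f'(z)|\le C|z|^\ell f(z)$$
*for some $\kappa,\ell>0$. Let $x\to\infty$ with $x=o(\sqrt n)$. For large $n$ the infimum defining $I(y/n)$ is attained at a unique $t_*$. Put $\theta=\theta_{t_*}$ and $\nu=nf(-1/t_*)/t_*$, and let $a\ge x$ solve*
$$a^2=x^2+\nu\int_1^ar^{-\theta}dr.$$
*Then*
$$p_n(x)\sim\frac{a}{x^2\sqrt{2\pi}}\,e^{-nI(y/n)}.$$

The hypotheses cover the normal and logistic distributions, and Student's $t$ with more than two degrees of freedom. They also cover every nondegenerate distribution with finite variance that is bounded below.

**Proof:** Put $s=\sigma\sqrt n/x\to\infty$ and $\eta=s^{-\kappa}$. Divide the data by $s$, which leaves $I(y/n)$ and $\nu$ unchanged. In the new units, $nEX^2=x^2$ and $nE\{X^2\min(1,|X|)\}=o(x^2)$. Also
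$$nf(z)\le C\eta x^2|z|^{-3},\qquad n|f'(z)|\le C\eta x^2|z|^{-4}\qquad(z\le-1/4). \tag{10}$$

*Step 1: the exponent.* Let $\Lambda=n\log m$ and $\varphi(u)=(1+u)_+^\theta-1-\theta u$, so that $m-1=E\varphi(tX)$. Since $\varphi(u)=\theta(\theta-1)u^2/2+O(u^2\min(1,|u|))$,
$$\Lambda(t,\theta)/x^2\to\theta(\theta-1)t^2/2 \tag{11}$$
uniformly for $0<t\le4$ and $1/2\le\theta\le3/2$.

For $3/4\le t\le3/2$, the derivatives of order at most two also converge uniformly. To see this, split $\varphi$ by a smooth cutoff into a part supported on $u\ge-3/4$ and a part $\psi$ supported on $u\le-1/2$.

For the first part, each derivative in $(t,\theta)$ differs from that of $\theta(\theta-1)t^2X^2/2$ by $O(X^2\min(1,|X|))$. For the second,
$$\partial_t\,nE\psi(tX)=t^{-2}\int u\psi'(u)\,nf(u/t)\,du,$$
and the singularity of $\psi'$ at $-1$ is integrable. A further derivative in $t$ falls on $t^{-2}f(u/t)$, while derivatives in $\theta$ insert only logarithms. By (10), all these terms are $O(\eta x^2)$.

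On $[3/4,3/2]$ it follows that $\theta_t\to(1+t^{-2})/2$ in $C^1$, and that $H(t)/x^2\to(t+1/t)^2/8$ in $C^2$. So $H$ is strictly convex there. It has a minimizer $t_*\to1$, with $H(t_*)\sim y$ and $H''(t_*)\sim x^2$.

Elsewhere $H(t)\ge1.05y$. For $t\le3/4$ take $\theta=3/2$ in (11), and for $3/2\le t\le4$ take $\theta=3/4$. For $t>4$ use $(1+tu)_+^{2/t}\le(1+4u)_+^{1/2}$, which gives $H(t)\ge-\Lambda(4,1/2)\sim4y$. Thus $H(t_*)=nI(y/n)$.

From now on $\theta=\theta_{t_*}$. We have $\partial_t\Lambda(t_*,\theta)=0$, while $\partial_t\Lambda(t_*,1)=O(\eta x^2)$ by (10). The mixed derivative is asymptotic to $x^2$ near $(1,1)$, so $\theta=1+O(\eta)$.

The function $a^2-\nu\int_1^ar^{-\theta}dr$ is convex and equals 1 at $a=1$. Hence the root $a\ge x$ exists and is unique. Since $\nu=O(\eta x^2)$, we have $\log a\sim\log x$.

*Step 2: localization.* The part $t>4$ of (2) vanishes unless $K(4)>0$. That event has probability at most $e^{\Lambda(4,1/2)}=e^{-(4+o(1))y}$.

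For $t\le1/4$ we have $K(t)\le\max(T_2,\,T_1/4+T_2)$, where
$$T_1=\sum X_i1\{|X_i|\le1\},\qquad T_2=\sum\log(1+|X_i|)1\{|X_i|>1\}.$$
Now $Ee^{3T_2/2}=e^{o(y)}$ and $Ee^{3(T_1/4+T_2)/2}=e^{9y/64+o(y)}$. So this part of (2) has expectation $O(e^{-1.3y})$.

On $[1/4,4]$, use $K'\le K/t$ and Chernoff's bound with the exponents of step 1. The values of $t$ outside the window $|t-t_*|\le x^{-1/2}$ then contribute $O(ye^{-H(t_*)-cx})$.

All three contributions are $o(e^{-H(t_*)}/x)$.

*Step 3: the hypotheses of Lemma 1.* Let $t$ be any sequence in the window, so that $\theta_t=\theta+O(x^{-1/2})$. Pass to a subsequence on which $x/a$ converges. Put $v=1+tX$ and $\xi=\log v$, and abbreviate $\omega(tX)$ to $\omega$.

We have $\mathrm{Var}_tK(t)\sim x^2$ and $nE_t|\xi|^3=o(x^2)$. The Berry–Esseen error is thus $o(1/x)$, which gives (i) with $\tau=x$.

For (ii), note first that $nE_t(\omega^2;v>1/2)=o(x^2)$. On $0<v\le1/2$ we have $\omega\le1/v$, and $n$ times the density of $v$ is at most $C\eta x^2v^{\theta_t}$. Passing to a further subsequence, there are two cases.

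Suppose $\eta\le(\log x)^{-2}$. Then $a\sim x$, and
$$nE_t(\omega^2;v>1/x)=o(x^2),\qquad nE_t(\omega;v\le1/x)=o(x).$$
So $Z_k/a\to0$ in mean, and (ii) holds with $S=0$.

Otherwise $s$ is at most a power of $\log x$. Put $v_0=s^{-\ell-2}$. By the second hypothesis on $f$, $n$ times the density of $v$ is $(1+o(1))\nu v^{\theta_t}$ uniformly on $(0,v_0]$. Also $\omega\sim1/v$ there. The definition of $a$ gives
$$a^2\ge\nu a^{1-\theta}\int_{1/a}^1r^{-\theta}dr .$$
This integral tends to infinity, so $\nu a^{1-\theta}=o(a^2)$. Let $\zeta\to0$ slowly enough. Since $\eta\log s\to0$,
$$nE_t(\omega^2;v>v_0)=o(x^2),\qquad nE_t\{\omega;v\le1/(\zeta a)\}=O(\nu(\zeta a)^{-\theta})=o(a).$$

The remaining part $\tilde\omega=\omega1\{1/(\zeta a)<v\le v_0\}$ is at most $\zeta a$. It satisfies
$$nE_t\tilde\omega^2=(1+o(1))\,\nu\int_{1/v_0}^{\zeta a}r^{-\theta}dr=a^2-x^2+o(a^2),$$
$$nE_t\{\tilde\omega(1+|\xi|)\}=O(\nu)=o(x^2).$$
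The second estimate makes its squared mean and its covariance with $\xi$ negligible. The bivariate Lindeberg theorem now gives the convergence in (ii), with $\alpha=2$ and $S$ normal of mean zero and variance $1-\lim x^2/a^2$. The sum $Z_k/a$ is uniformly integrable, because it is bounded in $L^2$ apart from a term tending to zero in $L^1$.

*Step 4: integration.* Since the sequence $t$ was arbitrary, Lemma 1 holds uniformly in the window. Put $t=t_*+z/x$. Then $H(t)-H(t_*)\sim z^2/2$, and $d(t)\sim-xz$ by (9). Hence
$$EG(\hat K)=(1+O(h)+o(1))\frac{e^{-H(t_*)}}{x^2}\int\phi(z)\,E(-xz-aS)_+\,dz.$$
The integral is the expected positive part of a centered normal variable with variance $(1+o(1))a^2$. It is therefore asymptotic to $a/\sqrt{2\pi}$. Let $h\to0$. ∎

When $y/n$ does not tend to zero, $\theta$ stays away from 1 and $W$ is no longer asymptotically normal.

**Theorem 3**

*Let $EX=0$. Let $F_0$ have a density $f$ that is positive and continuously differentiable on an interval $(-M,M')$, possibly infinite, and zero elsewhere. Fix $b>0$ with $I(b)<b$.*

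*The minimizers of $I(\cdot,b)$ form a nonempty compact set. On a small enough compact neighborhood $U$ of this set, $I(\cdot,b)$ is twice continuously differentiable and $0<\theta_t<1$. With $\alpha_t=1+\theta_t$ and $\sigma_t^2=\mathrm{Var}_t\log(1+tX)$, put*
$$A(t)=\frac1{t\sigma_t\Gamma(1/\alpha_t)}\left\{\frac{\Gamma(1-\theta_t)\,f(-1/t)}{\theta_t\alpha_t\,t\,m(t,\theta_t)}\right\}^{1/\alpha_t}.$$
*Then*
$$p_n(\sqrt{2nb})\sim\frac1{\sqrt{2\pi n}}\int_UA(t)\,n^{1/\alpha_t}e^{-nI(t,b)}\,dt. \tag{12}$$
*If the minimizer $t_*$ is unique and $I_2=\partial_t^2I(t_*,b)>0$, then with $\theta=\theta_{t_*}$,*
$$p_n(\sqrt{2nb})\sim A(t_*)\,I_2^{-1/2}\,n^{-\theta/(1+\theta)}\,e^{-nI(b)}. \tag{13}$$
*The condition $I(b)<b$ holds for all $b\ge-\log P(X>0)$. It holds for all $b>0$ if $M=\infty$ and the variance is finite.*

**Proof:** *Step 1: the exponent.* Let $\tilde I(t)$ be $I(t,b)$ with $\theta$ restricted to $[0,1]$. It is continuous. Its maximizer, which we also call $\theta_t$, is unique by strict concavity and is therefore continuous.

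We have $\tilde I(t)\ge b-\log m(t,1)$. This bound equals $b$ for $t\le1/M$ and tends to $b$ as $t\to0$. For large $t$, $E\{\log(1+tX)\mid X>-1/t\}>b$. Then $\theta_t=0$ and
$$\tilde I(t)=I(t,b)=-\log P(X>-1/t),$$
which increases strictly to $-\log P(X>0)$. Since $\inf\tilde I\le I(b)<b$, the minimizers of $\tilde I$ form a nonempty compact subset of $(1/M,\infty)$.

Isolate the point $X=-1/t$ with a smooth cutoff, as in Theorem 2, and substitute $u=tX$ near it. This shows that for $t>1/M$, $\partial_tm$ is jointly continuous for $\theta\in[0,1]$, and $m$ is $C^2$ for $0<\theta<1$. Hence $\tilde I'(t)=-\partial_t\log m(t,\theta)$ evaluated at $\theta=\theta_t$. Now
$$\partial_tm(t,0)=-f(-1/t)/t^2<0,\qquad \partial_tm(t,1)=E(X;X>-1/t)>0.$$
So every critical point in $(1/M,\infty)$ has $0<\theta_t<1$. Near such a point $\tilde I=I(\cdot,b)$, and this function is $C^2$. As $\tilde I\le I(\cdot,b)$ everywhere, the two functions have the same minimum and the same minimizers.

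The first claim about $I(b)<b$ follows from the formula above for large $t$. For the second, the mean of $\log(1+tX)$ under $Q_{t,1}$ runs continuously from $0$ to $\infty$ with $t$. Where it equals $b$, we have $I(t,b)=b-\log m(t,1)<b$.

*Step 2: localization.* Choose $T$ with $-\log P(X>-1/T)>I(b)$. The part $t>T$ of (2) has expectation at most $P(X>-1/T)^n$.

For any $t$ and any $\theta\in[0,1]$, we have $g(K)\le h^{-1}e^{\theta(K-y+h)}$ and $K'_+\le\sum(X_i)_+/(1+tX_i)$. Since also $m(t,\theta)\ge P(X>0)$,
$$E\{g(K(t))K'(t)_+\}\le C_h\,n\,e^{-n\tilde I(t)}.$$
Let $U_n=\{t\in U:I(t,b)\le I(b)+3n^{-1}\log n\}$. The set $(0,T]\setminus U_n$ contributes $O(n^{-2}e^{-nI(b)})$ to $EG(\hat K)$, and $U\setminus U_n$ contributes no more to (12). The right side of (12) is at least $cn^{-1/2}e^{-nI(b)}$, so only $U_n$ matters.

A nonnegative $C^2$ function has its squared derivative locally bounded by a multiple of its value. So (9) gives $d(t)=O(\sqrt{n\log n})$ on $U_n$.

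*Step 3: the hypotheses of Lemma 1.* Let $t$ be any convergent sequence in $U_n$, and put $\tau=\sigma_t\sqrt n$. On $U$, the laws of $\xi=\log(1+tX)$ under $Q_t$ have bounded fourth moments. They have densities that vary continuously with $t$ in $L^1$. Their characteristic functions are therefore uniformly below 1 in modulus outside any neighborhood of zero.

These are the only properties used in the proof of the one-term Edgeworth expansion for nonlattice sums (Feller 1971, section XVI.4). That expansion thus holds with a remainder $o(k^{-1/2})$ uniformly on $U$, which gives (i).

Near zero, $v=1+tX$ has density $v^{\theta_t}f((v-1)/t)/\{t\,m(t,\theta_t)\}$, and $\omega\sim1/v$. Large values of $v$ contribute only an exponential tail to $\omega$. Uniformly on $U$, therefore,
$$Q_t(\omega>r)\sim c_tr^{-\alpha_t}\quad(r\to\infty),\qquad c_t=\frac{f(-1/t)}{\alpha_t\,t\,m(t,\theta_t)}.$$

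Put $a=(nc_t)^{1/\alpha_t}$ and $\alpha=\lim\alpha_t\in(1,2)$. By the convergence criterion for triangular arrays (Feller 1971, chapter XVII), $Z_k/a$ tends to $p^{1/\alpha}S$. Here $S$ is the centered stable variable whose Lévy measure has tail $r^{-\alpha}$ on $(0,\infty)$.

Truncate $\omega$ at $a$. Bounding the variance of the lower part, and applying the von Bahr–Esseen inequality to the upper part, shows that $Z_k/a$ is bounded in $L^q$ for $1<q<\alpha$.

Any joint limit of $(K_k/\tau,Z_k/a)$ is infinitely divisible. Its first coordinate has no jump part and its second has no Gaussian part, so the coordinates are independent. This proves (ii).

*Step 4: integration.* The characteristic function of $S$ is $\exp\{\beta(-ir)^\alpha\}$, with $\beta=\Gamma(2-\alpha)/(\alpha-1)$. Substituting it in $E|S|=(2/\pi)\int_0^\infty(1-\mathrm{Re}\,Ee^{irS})r^{-2}dr$ gives
$$ES_-=\tfrac12E|S|=\beta^{1/\alpha}/\Gamma(1/\alpha).$$
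Since $d(t)=o(a)$, Lemma 1 gives, uniformly on $U_n$,
$$E\{g(K(t))K'(t)_+\}=(1+O(h)+o(1))\,(2\pi n)^{-1/2}A(t)\,n^{1/\alpha_t}e^{-nI(t,b)}.$$
Integrate and let $h\to0$ to obtain (12). Laplace's method then gives (13). ∎

The extra conditions for (13) hold automatically for the normal and logistic distributions, by

**Corollary 2**

*Let $F_0$ have mean zero and density $e^{-V}$ on the line, where $V''$ is continuous, positive and bounded. Then (13) holds for every $b>0$, with $I(b)<b$ and $0<\theta<1$.*

**Proof:** The variance is finite and $M=\infty$, so $I(b)<b$. It suffices to show that $\tilde I$ has a positive second derivative at every critical point, for then there is only one such point.

Use the parameter $s=1/t$, and write
$$\Lambda(s,\theta)=\log\int_0^\infty(z/s)^\theta e^{-V(z-s)}dz.$$
Take moments under the law proportional to this integrand. At a critical point $0<\theta<1$, and
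$$\partial_s^2\tilde I=-\min_q\,(\Lambda_{ss}+2q\Lambda_{s\theta}+q^2\Lambda_{\theta\theta}).$$
At $q=\theta/s$ the quadratic equals
$$\mathrm{Var}\{V'+(\theta/s)\log z\}-EV''-\theta/s^2.$$

The inequality of Brascamp and Lieb (1976) states that $\mathrm{Var}\,\psi\le E(\psi'^2/\Omega'')$ under a density $e^{-\Omega}$ with $\Omega''>0$. It bounds the variance above by
$$E\,\frac{(V''+\theta/(sz))^2}{V''+\theta/z^2}<EV''+\frac{\theta}{s^2}.$$
The strict inequality holds because
$$(V''+\theta/z^2)(V''+\theta/s^2)-(V''+\theta/(sz))^2=\theta V''(1/z-1/s)^2.$$
Hence $\partial_s^2\tilde I>0$. ∎

## 5. N.l.r. intervals for M-estimates

Let $E\psi(X,\tau_0)=0$. The n.l.r. confidence set consists of those $\tau$ for which $\sum w_i\psi(X_i,\tau)=0$ for some weights with $R\ge e^{-x^2/2}$. The admissible weights form a convex set. So $\tau_0$ is missed exactly when $0$ lies outside the n.l.r. interval for the mean of the $\psi(X_i,\tau_0)$. Each theorem above therefore applies whenever $\pm\psi(X,\tau_0)$ meets its hypotheses, and no monotonicity of $\psi$ is needed.

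Suppose in particular that $|\psi(X,\tau_0)|\le M$, with variance $\sigma^2>0$. Then $B(\lambda)=0$ for $\lambda\le1/M$. By Theorem 1 and (4), the error probability is
$$2\bar\Phi(x)\Big\{1+O\Big(\frac{M(1+x)}{\sigma\sqrt n}\Big)\Big\}$$
whenever $M(1+x)/(\sigma\sqrt n)$ is below an absolute constant.

## 6. Final remarks

The breakdown comes from restricting the weights to the sample. When $1+tX>0$ almost surely, $e^{K(t)}$ is a true likelihood ratio and has mean one. The n.l.r. interval, however, allows every $t$ for which the observed factors are positive, and then $Ee^{K(t)}=(1+B(t)/n)^n$. This is the excess found in Theorem 1. If $X\ge-M$ with $M$ known, and $t$ is kept in $[0,1/M]$, Ming et al. (2026) show that the error is at most $e^{-y}$. Theorem 3 shows that the unrestricted interval can exceed this bound by an exponential factor.

The second effect comes from observations just above $-1/t$. They make $K$ sharply curved, so a crossing of the level $y$ is confined to a very short range of $t$. This produces the factor $a/x$ in Theorem 2. In (13) it replaces the usual $n^{-1/2}$ by $n^{-\theta/(1+\theta)}$.

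The results concern a scalar mean, and the constant in Theorem 1 has not been computed. Theorem 3 does not treat levels with $I(b)\ge b$. For data bounded below, with finite variance and small $b$, Theorem 1 gives the error there only to within a constant factor. The formulas also depend on the tail of $F_0$, so they measure the error of the chisquare calibration without supplying a data-based correction.
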